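# A Sharp Logarithmic Horizon for Communication-Free Unlearning of Convex Gradient Gossip under Dynamic Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how long a decentralized system can train before one of its $n$ clients can no longer be unlearned without communication. We study the learning rule behind PDUDT (Qiao et al., 2025), in which clients mix gradients over a changing graph. We assume convex, Lipschitz, $L$-smooth losses in dimension at least seven, exact gradients, a fixed step size $\eta\le 1/L$, and symmetric doubly stochastic matrices with self-weights at least $w\in(0,1)$. We determine the exact worst-case factor $\Phi(\eta L,w)>1$ by which a client's influence grows per round. It gives a sharp threshold at $\log n/\log\Phi$ rounds. Below the threshold, the untouched models are polynomially close to the retrained ones. Above it, no communication-free rule approximates even the average retrained model better than resetting to the initialization does, up to a constant factor in the worst case. This holds even if every client stores the history of the whole network. For $w>1/2$ the obstruction is caused by the changing topology: on every fixed topology the error is smaller by a factor of order at least $\sqrt n$.

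## 1. Introduction

A client that leaves a collaborative learning system may ask for its influence on the trained models to be removed. Retraining achieves this, but it is expensive, and in a decentralized network the original participants may be hard to reach. PDUDT (Qiao et al., 2025) avoids retraining. Each remaining client corrects its model from stored gradients and adds Gaussian noise. No messages are sent, and the network average is certified to be indistinguishable from that of perturbed retraining.

The analysis of PDUDT requires $\eta Lt_1<1/\sqrt{12}$, where $t_1$ is the round of the request, so it covers only the beginning of training. One might expect convexity to remove this restriction, because gradient steps on smooth convex losses do not expand distances (Hardt et al., 2016).

*Our goal is to find how far the training horizon can be extended by any communication-free unlearning rule.* There are three difficulties. **(1) Convexity resists amplification.** With self-weights above $1/2$, each round is nonexpansive in some norm. A hard instance must exploit the change of norm, although its losses cannot change with time. **(2) Sensitivity does not imply hardness.** A client that knows its own loss and the history might predict the effect of a deletion and undo it. **(3) Only the average is certified.** One well-informed client can repair the average by moving its own model very far.

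We overcome these difficulties with one explicit construction. Under the assumptions listed in the abstract, and with $G$ the Lipschitz constant, our contributions are the following.

- We bound the error of leaving the models unchanged by $O(\eta G\min\{t_1,\Phi^{t_1}/n\})$. For every $\kappa\in(0,1)$, we prove that every communication-free rule has worst-case error $\Omega(\eta G\min\{t_1,\Phi^{(1-\kappa)t_1}/n\})$. The hard instances have a spectral gap independent of $n$.
- We deduce a sharp threshold at $t_1=\log n/\log\Phi$, both for the error and for the noise that the PDUDT certificate requires. For $w=1/2$ the growth factor is $\Phi=(1-\eta L/4)^{-1/2}$, so for small steps the threshold is $\eta Lt_1\approx 8\log n$.
- For $w>1/2$, we show that fixed topologies have error $O(\eta Gt_1/\sqrt n)$ at every horizon. Dynamic topologies are therefore provably harder to unlearn.

*Table 1.* Distance to the average retrained model without communication. The last three rows use the assumptions of Section 4.

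| Result | Topology | Horizon | Bound |
|---|---|---|---|
| Qiao et al., Theorem 4.9 (non-convex, stochastic) | Dynamic | $\eta Lt_1<1/\sqrt{12}$ | Upper bound with a term that does not decay in $n$ |
| Corollary 4.7 | Dynamic | $t_1=\lceil\tau\log n\rceil$, $\tau\log\Phi<1$ | $\eta Gt_1\,n^{\tau\log\Phi-1+o(1)}$, optimal |
| Corollary 4.7 | Dynamic | $t_1\ge\tau\log n$, $\tau\log\Phi>1$ | $\Theta(\eta Gt_1)$, optimal |
| Theorem 4.8 | Fixed, $w>1/2$ | Any | $O(\eta Gt_1/\sqrt n)$ |

## 2. Related Work

### 2.1. Decentralized Unlearning

FedRecovery (Zhang et al., 2023) subtracts stored gradient residuals at a server and masks the remaining gap with noise. PDUDT carries this approach to dynamic graphs. Later certified methods use broadcast Newton corrections (Wu et al., 2026), random walks (Lamri & Maniatakos, 2026), or checkpoints selected by a stability analysis (TRACE-DU, 2026). These works analyze particular algorithms. We are not aware of a published lower bound on the horizon of all communication-free rules.

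### 2.2. Lower Bounds and Instability

Known lower bounds for unlearning concern algorithms without side information (Huang & Canonne, 2023), storage (Cherapanamjeri et al., 2025; Radić et al., 2026), or statistical utility (Regehr et al., 2026). Our bound allows the whole training history to be stored.

The closest work in technique concerns instability in convex optimization. Attia & Koren (2021) showed that Nesterov's method has uniform stability $\exp(\Theta(T))/n$ after $T$ steps. We borrow their idea of letting the iterates slide down a slope, so that a fixed function presents a prescribed sequence of curvatures. Vansover-Hager et al. (2026) proved exponential sensitivity to initialization for mirror descent. Thus exponential sensitivity under convexity is known for other algorithms. What we add is the exact growth rate for gradient gossip, growth up to the full scale $\eta Gt_1$, and a bound against every communication-free correction. Building a smooth convex function from prescribed gradients follows the interpolation approach of Taylor et al. (2017).

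## 3. Decentralized Unlearning

### 3.1. Problem Setup

Client $i\in\{1,\dots,n\}$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. All clients start at the origin and follow the update of Qiao et al. (2025, Equation (2)) with exact gradients:

$$\theta_i^{t+1}=\theta_i^t-\eta\sum_{j=1}^nW^t_{ij}\nabla f_j(\theta_j^t).\tag{1}$$

We call this *gradient gossip*, since it mixes gradients and not models. Client $n$ requests deletion after $t_1$ rounds. The retrained models also start at the origin and follow

$$\tilde\theta_i^{t+1}=\tilde\theta_i^t-\eta\sum_{j=1}^{n-1}\tilde W^t_{ij}\nabla f_j(\tilde\theta_j^t),\qquad i<n.\tag{2}$$

Qiao et al. leave the choice of the doubly stochastic matrix $\tilde W^t$ open. We return the weight of each lost edge to the diagonal:

$$\tilde W^t_{ij}=W^t_{ij}+\mathbf 1_{\{i=j\}}W^t_{in}.$$

An *instance* consists of the losses and the matrices. Its *history* $\mathcal H$ consists of all matrices, models and gradients that appear in (1). An unlearning rule outputs models $\theta_i^{\rm u}$ for $i<n$. We compare the averages

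$$\bar\theta^{\rm u}=\frac1{n-1}\sum_{i<n}\theta_i^{\rm u},\qquad \bar\theta^{\rm r}=\frac1{n-1}\sum_{i<n}\tilde\theta_i^{t_1}.$$

Resetting every model to the origin has error $\|\bar\theta^{\rm r}\|\le\eta Gt_1$. This is the trivial benchmark.

### 3.2. Instance Design

We outline the hard instance here and construct it in Appendix F.

**Relay.** Clients 1 and 2 hold signs $b_1$ and $b_2$ in parts of their losses that training never visits. Deleting client $n$ exposes these signs, and most clients receive a displacement of size about $1/n$ with sign $b_1b_2$. The average of local outputs is additive in $b_1$ and $b_2$, so it cannot track their product.

**Wheels.** The displaced clients form pairs of regular polygons that rotate in opposite directions in a plane. In each round, a matching pairs each client with a partner whose gradient pushes it outward. The polygons expand at almost the rate $\Phi$.

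**Clock.** All clients advance together along one extra coordinate. Curvature along this coordinate allows fixed convex losses to produce the required gradient in every round.

## 4. Theoretical Guarantee

We first fix the class of rules, the performance measures and the assumptions.

**Definition 4.1.** (Communication-free rule). A rule is communication-free if each $\theta_i^{\rm u}$ is a measurable function of the history $\mathcal H$, the losses $f_i$ and $f_n$, and a shared random seed that is independent of the instance.

This class contains PDUDT and its early-stopping variant at any prescribed noise level. It also allows unlimited local computation.

**Definition 4.2.** (Optimal error and noise). Let $\mathcal E$ be the infimum, over communication-free rules, of the worst-case value of $\mathbb E\|\bar\theta^{\rm u}-\bar\theta^{\rm r}\|$. Let $\sigma^*$ be the infimum of those $\sigma$ for which some communication-free rule makes $\bar\theta^{\rm u}$ $(\epsilon,\beta)$-indistinguishable from $\mathcal N(\bar\theta^{\rm r},\sigma^2I)$ on every instance.

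Two laws $P,Q$ are $(\epsilon,\beta)$-indistinguishable if $P(S)\le e^\epsilon Q(S)+\beta$ and $Q(S)\le e^\epsilon P(S)+\beta$ for every event $S$. Hence $\sigma^*$ is the least noise compatible with the certificate in Corollary 4.10 of Qiao et al. Both worst cases range over the following instances.

**Assumption 4.3.** (**Convex losses**). Each $f_i$ is convex and $G$-Lipschitz, and its gradient is $L$-Lipschitz. The normalized step size $h=\eta L$ lies in $(0,1]$.

**Assumption 4.4.** (**Self-weights**). Each $W^t$ is symmetric and doubly stochastic, with all diagonal entries at least $w\in(0,1)$.

### 4.1. Unlearning Performance

Define the growth factor

$$\Phi=\Phi(h,w)=\max_{0\le p\le1}\Big\{\sqrt{1-hw(2-hw)p^2}+h(1-w)p\Big\}.\tag{3}$$

Lemma B.1 shows that $\Phi>1$, and that

$$\Phi=\sqrt{1+\frac{h(1-w)^2}{w(2-hw)}}\qquad\text{for } w\ge\tfrac13.\tag{4}$$

Our first result bounds the error when no correction is made.

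**Theorem 4.5.** *Under Assumptions 4.3 and 4.4,*

$$\frac1{n-1}\sum_{i<n}\|\theta_i^{t_1}-\tilde\theta_i^{t_1}\|\le2\eta G\min\Big\{t_1,\ \frac{\Phi^{t_1}-1}{(\Phi-1)(n-1)}\Big\}.$$

Our main result shows that no correction improves the base $\Phi$ or the order of the cap $t_1$.

**Theorem 4.6.** *Fix $h\in(0,1]$ and $w,\kappa\in(0,1)$. There are constants $c>0$, $\rho<1$, $n_0$ and $D$, depending only on $(h,w,\kappa)$, with the following property. For all $n\ge n_0$, $t_1\ge5$ and $d\ge7$, there are four instances satisfying Assumptions 4.3 and 4.4, and a unit vector $\mathbf e$, such that:*

1. *The instances have the same history.*
2. *Every $W^t$ and $\tilde W^t$ has second largest eigenvalue modulus at most $\rho$. Client 1 is the only neighbor of client $n$. All degrees are at most $D$, except that of one client in one round.*
3. *Every communication-free rule satisfies, on at least one of the instances,*

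$$\Pr\Big(|\langle\mathbf e,\bar\theta^{\rm u}-\bar\theta^{\rm r}\rangle|\ge c\,\eta G\min\Big\{t_1,\frac{\Phi^{(1-\kappa)t_1}}{n}\Big\}\Big)\ge\frac14.$$

These instances meet Assumptions 4.5–4.8 of Qiao et al., with no gradient noise and with heterogeneity at most $2G$. The two theorems together locate the threshold.

**Corollary 4.7.** *Let Assumptions 4.3 and 4.4 hold with $d\ge7$. Fix $h$, $w$, $\tau>0$, $\epsilon>0$ and $\beta\in(0,1/8]$, and let $n\to\infty$.*

1. *If $t_1=\lceil\tau\log n\rceil$, then both $\mathcal E$ and $\sigma^*$ are $\eta Gt_1\cdot n^{-\max\{0,\,1-\tau\log\Phi\}+o(1)}$.*
2. *If $\tau\log\Phi>1$, then both $\mathcal E$ and $\sigma^*$ are $\Theta(\eta Gt_1)$, uniformly over $t_1\ge\tau\log n$.*

For $w\ge1/3$, Equation (4) gives $h/\log\Phi\to4w/(1-w)^2$ as $h\to0$. For small fixed steps the threshold is therefore

$$\eta Lt_1\approx\frac{4w}{(1-w)^2}\log n.$$

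### 4.2. Fixed and Independent Topologies

When $w>1/2$, the error cannot reach the trivial scale on a fixed topology.

**Theorem 4.8.** *Let Assumptions 4.3 and 4.4 hold with $w>1/2$. Suppose that $W^t$ does not depend on $t$, or that the $W^t$ are independent and identically distributed and $h\le2(2w-1)$. Then, for every $t_1$, the rule $\theta_i^{\rm u}=\theta_i^{t_1}$ satisfies*

$$\big(\mathbb E\|\bar\theta^{\rm u}-\bar\theta^{\rm r}\|^2\big)^{1/2}\le\frac{\eta Gt_1}{\sqrt{(2w-1)(n-1)}}.$$

### 4.3. Discussion

**Room for improving PDUDT.** In the range $\eta Lt_1<1/\sqrt{12}$ we have $\Phi^{t_1}<2$. Under our assumptions, Theorem 4.5 then gives error at most $4\eta Gt_1/(n-1)$ with no stored history. Corollary 4.7 extends nontrivial guarantees to a logarithmic horizon and rules them out beyond it. The negative result carries over to any larger class of instances, such as non-convex or stochastic ones.

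**Limited communication.** The lower bound uses only that no output depends on both $f_1$ and $f_2$, given the history. It therefore survives $r$ further rounds of arbitrary messages on a fixed graph in which clients 1 and 2 are more than $2r$ hops apart.

**Scope.** Our results concern update (1), and not methods that average models. Like the PDUDT certificate, they measure closeness to retraining rather than loss values. The hard schedule is fixed in advance but adversarial, the hard losses are not strongly convex, and the constants depend on $h$ and $w$. We do not claim that Theorem 4.8 is tight.

## 5. Conclusion

For gradient gossip with smooth, Lipschitz, convex losses, communication-free unlearning under dynamic topologies has a sharp worst-case horizon of $\log n/\log\Phi$ rounds. Neither a constant spectral gap nor a complete record of training extends it. Guarantees for longer runs need communication after the request, a different learning rule, or further restrictions on the losses or the topologies.

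## A. Notation Table

| Notation | Description |
|---|---|
| $h,\ w,\ \Phi$ | Normalized step size, minimum self-weight, growth factor |
| $u\in\mathbb R^3,\ z\in\mathbb C,\ v\in\mathbb R,\ s\in\mathbb R$ | Relay, wheel, readout and clock coordinates |
| $R_t,\ \lambda_t,\ \gamma_t=\lambda_tR_t$ | Radius, rate and gradient scale of the wheels |
| $b_1,\ b_2,\ \chi$ | The hidden signs, and the sign of a run |
| $E_k,\ \mathcal M(t,t')$ | Clock increments, and the margin they provide |

## B. Auxiliary Results

We use two standard facts (Bauschke & Combettes, 2017).

*Cocoercivity.* If $f$ is convex and $L$-smooth, then $\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\|\nabla f(x)-\nabla f(x')\|^2/L$.

*Moreau envelope.* If $\Psi$ is convex and 1-Lipschitz, then $F(X)=\min_Y\{\Psi(Y)+\frac h2\|X-Y\|^2\}$ is convex, 1-Lipschitz and $h$-smooth. Moreover, $\nabla F(Y+g/h)=g$ whenever $g\in\partial\Psi(Y)$.

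**Lemma B.1.** *We have $1<\Phi\le1+h$, and every maximizer $p$ in (3) satisfies $p>0$ and $wp<1-w$. For $w\ge1/3$, Equation (4) holds.*

The next lemma turns gradients prescribed round by round into one convex loss.

**Lemma B.2.** (Clock). *Let $E_0,\dots,E_{T-2}\in[0,h/8]$ have sum at most $1/4$. For $0\le t,t'<T$, put*

$$a_t=-\frac12+\sum_{k<t}E_k,\qquad s_t=-\sum_{k<t}a_k,\qquad\mathcal M(t,t')=\frac18\sum_{k=\min(t,t')}^{\max(t,t')-1}E_k\,\big|k+\tfrac12-t\big|.$$

*Let $\mathcal A_0,\dots,\mathcal A_{T-1}$ be finite nonempty sets of affine functions on $\mathbb R^6$ whose slopes have norm at most $1/2$. These data determine a convex, 1-Lipschitz, $h$-smooth function $F$ on $\mathbb R^7$ with the following property. Suppose $A\in\mathcal A_t$ has slope $g$, and $y=x-g/h$ satisfies*

$$A'(y)-A(y)\le\mathcal M(t,t')\qquad\text{for all }t'<T\text{ and }A'\in\mathcal A_{t'}.\tag{5}$$

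*Then $\nabla F(x,s_t)=(g,a_t)$.*

## C. Proof of Lemma B.1

Put $a=hw(2-hw)\in(0,1)$ and $b=h(1-w)$. The function $\sqrt{1-ap^2}+bp$ is at most $1+h$. At $p=0$ it equals 1 and has derivative $b>0$, so $\Phi>1$ and every maximizer is positive. The derivative at a maximizer is then nonnegative. This gives $b\ge ap>hwp$, that is, $1-w>wp$.

By Cauchy–Schwarz, $\sqrt{1-ap^2}+bp\le\sqrt{1+b^2/a}$, with equality at $p^2=b^2/(a(a+b^2))$. Since $1-a=(1-hw)^2$, this value is at most 1 exactly when $b(1-hw)\le a$. For $w\ge1/3$ we have $(1-w)(1-hw)\le2w(1-hw)\le w(2-hw)$, which proves (4). ∎

## D. Proof of Lemma B.2

We have $a_t\in[-1/2,-1/4]$. Put $r_t=s_t-a_t/h$, so that $r_{t+1}-r_t=-a_t-E_t/h\ge1/8$. Define affine functions $\ell_t$ of slope $a_t$ by

$$\ell_0(r)=a_0r,\qquad\ell_{k+1}(r)=\ell_k(r)+E_k\Big(r-\frac{r_k+r_{k+1}}2\Big).$$

Telescoping gives

$$\ell_t(r_t)-\ell_{t'}(r_t)=\sum_{k=\min(t,t')}^{\max(t,t')-1}E_k\Big|r_t-\frac{r_k+r_{k+1}}2\Big|\ge\mathcal M(t,t').$$

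Let $\Psi(y,r)=\max_{t'}\max_{A'\in\mathcal A_{t'}}\{A'(y)+\ell_{t'}(r)\}$, which is convex and 1-Lipschitz, and let $F$ be its Moreau envelope. By (5), the pair $(t,A)$ attains the maximum at $(y,r_t)$. Hence $(g,a_t)\in\partial\Psi(y,r_t)$. Since $(x,s_t)=(y,r_t)+(g,a_t)/h$, the claim follows. ∎

## E. Proof of Theorem 4.5

For $i<n$, let $\Delta_i^t=\theta_i^t-\tilde\theta_i^t$ and $g_i^t=\nabla f_i(\theta_i^t)-\nabla f_i(\tilde\theta_i^t)$. Subtracting (2) from (1) gives

$$\Delta_i^{t+1}=\Delta_i^t-\eta\sum_{j<n}\tilde W_{ij}^tg_j^t-\eta W^t_{in}\big(\nabla f_n(\theta_n^t)-\nabla f_i(\theta_i^t)\big).\tag{6}$$

The norms of the last terms sum to at most $2\eta G(1-w)$. The matrix $\tilde W^t-wI$ is nonnegative and has column sums $1-w$. Therefore

$$\sum_i\|\Delta_i^{t+1}\|\le\sum_j\Big(\|\Delta_j^t-\eta wg_j^t\|+\eta(1-w)\|g_j^t\|\Big)+2\eta G.$$

Write $\|g_j^t\|=pL\|\Delta_j^t\|$ with $p\in[0,1]$. By cocoercivity,

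$$\|\Delta_j^t-\eta wg_j^t\|^2\le\big(1-hw(2-hw)p^2\big)\|\Delta_j^t\|^2.$$

By (3), the $j$-th summand is at most $\Phi\|\Delta_j^t\|$. Iterating from $\Delta^0=0$ gives the second term of the minimum. The first holds because each model moves by at most $\eta G$ per round. ∎

## F. Proof of Theorem 4.6

Write $T=t_1$. It suffices to treat $d=7$ and $\eta=G=1$, so that $L=h$. Indeed, replacing each loss $f$ by $\eta G^2f(\cdot/(\eta G))$ restores the general parameters and multiplies all trajectories by $\eta G$. A model is written $(u,z,v,s)\in\mathbb R^3\times\mathbb C\times\mathbb R\times\mathbb R$, and $\mathbb C$ carries the real inner product.

### F.1. Constants

Let $p$ be a maximizer in (3). For $\delta\in(0,1/2)$, set

$$\zeta=(1-\delta)p\big(p+\mathrm i\sqrt{1-p^2}\big),\qquad w'=(1-w)(1-\delta),$$

$$\varphi(\lambda)=|1-w\lambda\zeta|+\lambda w'(1-\delta)|\zeta|,\qquad\alpha=w'(1-\delta)|\zeta|-w\operatorname{Re}\zeta.$$

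Then $\varphi(\lambda)\ge1+\alpha\lambda$ and $\alpha\le1$. As $\delta\to0$, we have $\varphi(h)\to\Phi$ and $\alpha\to p(1-w-wp)$, which is positive by Lemma B.1. Fix $\delta$ such that $\alpha>0$ and $\varphi(h)\ge\Phi^{1-\kappa/3}$.

Fix an integer $m\ge3$ with $\cos(\pi/m)\ge1-\delta$, and let $\omega=e^{2\pi\mathrm i/m}$. Since $\operatorname{Re}\zeta-|\zeta|^2=\delta(1-\delta)p^2>0$, we can fix $\mu\in(0,\alpha]$ with

$$c_0:=\operatorname{Re}\zeta-|\zeta|^2-\mu^2(1+1/\alpha)>0.$$

Two more constants are chosen in Section F.5: first a large $K$, then a small $\nu\in(0,1)$. The letter $C$ denotes constants that depend only on those fixed above, and not on $K$, $\nu$, $n$ or $T$. Finally, put

$$q_0=\nu,\qquad q_1=\frac{hw'}5q_0,\qquad q_2=\frac{hw'}5q_1,\qquad q_3=\frac{hw'}5\cdot\frac{q_2}{nT}.$$

### F.2. A Planar Recursion

Let $z_4=(w+w')q_3\in[q_3/2,q_3]$. For $t\ge4$, define

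$$R_t=|z_t|,\qquad\lambda_t=\min\Big\{h,\sqrt{\frac{\nu}{TR_t}}\Big\},\qquad\gamma_t=\lambda_tR_t,$$

$$z_{t+1}=(1-w\lambda_t\zeta)z_t-w'\omega^{j_t}\,\overline{\lambda_t\zeta z_t}.\tag{7}$$

Here $j_t\in\mathbb Z_m$ is chosen so that $-\omega^{j_t}\overline{\zeta z_t}$ makes an angle of at most $\pi/m$ with the nonzero number $(1-w\lambda_t\zeta)z_t$. It follows that

$$|z_{t+1}-z_t|\le\gamma_t,\qquad1+\alpha\lambda_t\le\varphi(\lambda_t)\le R_{t+1}/R_t\le1+\lambda_t.\tag{8}$$

Thus $R_t$ increases, $\lambda_t$ is nonincreasing, and $\lambda_t^2R_t$ is nondecreasing. Also $\lambda_4=h$, because $R_4\le\nu/T$. The monotonicity of $\lambda_t^2R_t$ and (8) give

$$\frac1{\lambda_{t+1}}-\frac1{\lambda_t}\le\frac12,\qquad\gamma_{t+1}^2\ge(1+\alpha\lambda_t)\gamma_t^2.\tag{9}$$

We record four consequences for indices in $\{4,\dots,T\}$.

**Sums.** Telescoping (8) and (9), and using $\sqrt{1+x}\ge1+x/3$ on $[0,1]$, we get

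$$\sum_{k=4}^{t-1}\gamma_k\le\frac{R_t}\alpha,\qquad\sum_{k=4}^{t-1}\lambda_k\gamma_k\le\frac{3\gamma_t}\alpha,\qquad\sum_{k=4}^{t-1}\lambda_k\gamma_k^2\le\frac{\gamma_t^2}\alpha.\tag{10}$$

**Small gradients.** By (8), $\sqrt{R_{t+1}}\le\sqrt{R_t}+\frac12\sqrt{\nu/T}$. Hence $R_t\le\nu T$, and

$$\gamma_t\le\sqrt{\nu R_t/T}\le\nu.\tag{11}$$

**Slow variation.** If $4\le k\le M$ and $M-k\le1/\lambda_M$, then (9) gives $1/\lambda_k\ge1/(2\lambda_M)$. Together with (8), this yields

$$\lambda_M\le\lambda_k\le2\lambda_M,\qquad R_k\ge e^{-2}R_M,\qquad\gamma_k\ge e^{-2}\gamma_M.\tag{12}$$

**Total growth.** For some $c'>0$ that does not depend on $n$ or $T$,

$$\sum_{t=4}^{T-1}\gamma_t\ge R_T-R_4\ge\frac{\alpha h}2R_T\ge c'\min\Big\{T,\frac{\Phi^{(1-\kappa)T}}n\Big\}.\tag{13}$$

The first two inequalities follow from (8) and $R_T\ge(1+\alpha h)R_4$. For the third, let $T'=4+\lfloor(1-\kappa/3)(T-4)\rfloor$ and consider two cases.

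- Suppose $\lambda_t=h$ for all $4\le t<T'$. Then $R_T\ge R_4\varphi(h)^{T'-4}\ge R_4\Phi^{(1-2\kappa/3)T-5}$. The claim follows because $R_4$ is a constant multiple of $1/(nT)$ and $\Phi^{\kappa T/3}\ge(\kappa T/3)\log\Phi$.
- Otherwise $\lambda_t\sqrt{R_t}=\sqrt{\nu/T}$ for all $t\ge T'$. By (8), $\sqrt{R_t}$ then grows by at least $(\alpha/3)\sqrt{\nu/T}$ in each of $T-T'\ge\kappa T/15$ rounds. Hence $R_T\ge(\alpha\kappa/45)^2\nu T$.

### F.3. The Matrices

Let $n\ge n_0:=4m+3$. Group as many of the clients $3,\dots,n-1$ as possible into *cells* of size $2m$, and call their members *wheel clients*. Their number $N$ is at least $(n-1)/2$.

Label the members of each cell by $(k,\pm)$ with $k\in\mathbb Z_m$. Assign them the planar isometries

$$O_{(k,+)}z=\omega^kz,\qquad O_{(k,-)}z=\omega^k\bar z.$$

These maps sum to zero over a cell. Let $S[j]$ be the permutation matrix that swaps $(k,+)$ with $(k+j,-)$ in every cell and fixes all other clients. If $S[j]$ swaps $i$ and $i'$, substitution shows that

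$$O_{i'}z=O_i(\omega^j\bar z).\tag{14}$$

We next add a background graph to obtain a spectral gap. Take a bounded-degree expander on the clients $1,\dots,n-1$, and attach client $n$ to client 1. Both graphs have edge expansion bounded below by an absolute constant. Let $\mathcal L$ be the Laplacian of the larger graph and $D_0$ an absolute bound on its degrees, and put $B_0=I-\mathcal L/(2D_0)$. By Cheeger's inequality (Hoory et al., 2006), $B_0$ and $\tilde B_0$ have norm at most an absolute constant $\rho_0<1$ on mean-zero vectors.

Let $P$ average within each cell and fix the other clients, and set $B=PB_0P$. Then $B$ is symmetric, doubly stochastic and of bounded degree, and each of its rows is constant on every cell. Since $P$ fixes clients 1 and $n$, we have $\tilde B=\tilde P\tilde B_0\tilde P$. Hence $B$ and $\tilde B$ also have norm at most $\rho_0$ on mean-zero vectors.

Define

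$$W^t=wI+w'S^t+(1-w)\delta B,$$

where:

- $S^0$ swaps clients 1 and $n$, and $S^1$ swaps clients 1 and 2;
- $S^2=I-\mathcal L_*/(n-1)$, where $\mathcal L_*$ is the Laplacian of the star joining client 2 to all other clients except $n$;
- $S^3=I$, and $S^t=S[j_t]$ for $t\ge4$.

These matrices satisfy Assumption 4.4. They also satisfy item 2 of the theorem with $\rho=1-(1-w)\delta(1-\rho_0)$. On the remaining clients, $W^t$ and $\tilde W^t$ differ only in the entry $(1,1)$.

### F.4. The Losses

Fix $b_1,b_2\in\{\pm1\}$. The *sign* of a run is $\chi=+1$ for training and $\chi=b_1b_2$ for retraining.

We first prepare the data of a wheel client $i$, suppressing $i$ in the notation. Let $v_4=0$ and $v_{t+1}=v_t+\mu\gamma_t\sum_{j\text{ wheel}}W_{ij}^t$. For $t\ge4$, define

$$g_t=(\lambda_t\zeta z_t,\,-\mu\gamma_t),\qquad y_t=(z_t,v_t)-\frac{g_t}h,\qquad\psi_t=\sum_{k=4}^{t-1}\langle g_{k+1}-g_k,y_k\rangle.$$

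For each client and round we now give a set $\mathcal A_t$ of affine functions of $(u,z,v)$. For each run we *designate* one member of the set. Every set not listed is $\{0\}$.

| Round | Client | Affine functions | Designated function |
|---|---|---|---|
| 0 | $n$ | $-q_0u_1$ | The only one |
| 1 | 1 | $0$ and $q_1(2q_1/h-u_1-b_1u_2)$ | The first in training, the second in retraining |
| 2 | 2 | $0$ and $-q_2(b_2u_2+u_3)$ | The first if $\chi=+1$, the second if $\chi=-1$ |
| 3 | Wheel $i$ | $A_3^+=-q_3\operatorname{Re}(O_i^{-1}z)$ and $A_3^-=q_3\big(\operatorname{Re}(O_i^{-1}z)+u_3-2q_3/h\big)$ | $A_3^\chi$ |
| $t\ge4$ | Wheel $i$ | $A_t^\pm=\pm\langle g_t,(O_i^{-1}z,v)\rangle-\psi_t$ | $A_t^\chi$ |

All clients share the clock increments

$$E_k=h/32\quad(k\le3),\qquad E_k=K\lambda_k\gamma_k^2\quad(k\ge4).$$

By (10) and (11), the hypotheses of Lemma B.2 hold once $\nu\le1/4$ and $K\nu^2\le\alpha/8$. Let $f_i$ be the function that the lemma assigns to client $i$. Only $f_1$ depends on $b_1$, and only $f_2$ depends on $b_2$.

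Define the *designated trajectories* by running (1) and (2) with each gradient replaced by the pair (designated slope, $a_t$). Since rows sum to one, every client has clock coordinate $s_t$ in round $t$. We claim that wheel client $i$ has

$$(z,v)=\chi\,(O_iz_t,\ v_t)\qquad\text{for }4\le t\le T.\tag{15}$$

The $z$-slopes sum to zero on each cell, so $B$ does not contribute to the $z$-update. In round 3 the $z$-slope is $-\chi q_3O_i(1)$ and $S^3=I$, which gives (15) for $t=4$. For later rounds, (14) shows that the $z$-update is $\chi O_i$ applied to (7). The $v$-update is the definition of $v_t$.

### F.5. The Designated Trajectories Are the True Ones

By Lemma B.2 and induction on $t$, it suffices to verify (5) along the designated trajectories. Fix a run, a client and a round $t$. Let $A$ be the designated function, and call the corresponding point $y$ in (5) the *test point*. For $A'\in\mathcal A_{t'}$, call $A'(y)-A(y)$ the *excess*.

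**Estimates for wheel clients.** By (8) and (9), $|\lambda_{t+1}z_{t+1}-\lambda_tz_t|\le\frac32\lambda_t\gamma_t$. By (10), $0\le v_t\le\mu R_t/\alpha\le R_t$. Using $\lambda_t\le h$, we obtain

$$\|g_t\|\le2\gamma_t,\quad\|y_t\|\le4R_t,\quad\|g_{t+1}-g_t\|\le3\lambda_t\gamma_t,\quad\|y_{t+1}-y_t\|\le5\gamma_t.\tag{16}$$

With (10), this gives $|\psi_t|\le C\gamma_tR_t$. Moreover,

$$\langle g_t,y_t\rangle=\gamma_tR_t\operatorname{Re}\zeta-\mu\gamma_tv_t-\frac{\gamma_t^2}h\big(|\zeta|^2+\mu^2\big)\ge c_0\gamma_tR_t.\tag{17}$$

**Estimates for the margin.** Let $t\ne t'$ and $M=\max(t,t')$. If $\min(t,t')\le3$, the term $k=\min(t,t')$ contributes at least $h/512$ to $\mathcal M(t,t')$.

Next, let $j$ be an integer with $1\le j\le\min\{|t-t'|,\,M-4,\,1/\lambda_M\}$. The indices $k=M-j,\dots,M-1$ give distinct positive half-integers $|k+\frac12-t|$, whose sum is at least $j^2/2$. By (12), these terms contribute at least

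$$\frac K{16e^4}\,\gamma_MR_M\,(\lambda_Mj)^2.\tag{18}$$

**Case 1: $t=t'\le3$.** Only the sets with two members need checking.

- *Client 1, round 1.* In training, $u_1\ge w'q_0\ge2q_1/h$ and $u_2=0$, so the second function is nonpositive. In retraining the client has $u=0$. Its test point has $u=(q_1/h)(1,b_1,0)$, where both functions vanish.
- *Client 2, round 2.* The client has $u_3=0$. It has $u_2=0$ in training and $b_1u_2\ge w'q_1$ in retraining. If $\chi=+1$, then $b_2u_2\ge0$ and the second function is nonpositive. If $\chi=-1$, then $b_2u_2\le-w'q_1$, and the second function equals $-q_2(b_2u_2+2q_2/h)\ge0$ at the test point.
- *Wheel client, round 3.* The client has $z=0$. If $\chi=+1$, then $u_3=0$, and both functions equal $-q_3^2/h$ at the test point. If $\chi=-1$, then $u_3\ge w'q_2/(n-1)\ge5q_3/h$. The test point has $\operatorname{Re}(O_i^{-1}z)=-q_3/h$ and $u_3\ge4q_3/h$, so $A_3^-\ge q_3^2/h=A_3^+$.

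In each case the excess is nonpositive.

**Case 2: $t,t'\ge4$.** The excess is zero for clients outside the cells. For a wheel client, put $M=\max(t,t')$ and $\xi=\lambda_M|t-t'|$. The excess of $A_{t'}^\chi$ is

$$X=\langle g_{t'}-g_t,y_t\rangle-(\psi_{t'}-\psi_t)=\pm\sum_{k=\min(t,t')}^{M-1}\langle g_{k+1}-g_k,\ y_t-y_k\rangle,$$

and the excess of $A_{t'}^{-\chi}$ is $X-2\langle g_{t'},y_t\rangle$. By (10) and (16), both are at most $C\gamma_MR_M$. When $\xi\le1$, Equations (12), (16) and (17) give the sharper bounds

$$|X|\le30\,\gamma_MR_M\,\xi^2,\qquad\langle g_{t'},y_t\rangle\ge(c_0e^{-4}-24\xi)\,\gamma_MR_M.$$

The inner product is therefore nonnegative for $\xi\le c_0e^{-4}/24$. Consequently, for every $\xi$, both excesses are at most

$$C\gamma_MR_M\min\{\xi,1\}^2.$$

This settles $t=t'$. For $t\ne t'$, take $j=\min\{|t-t'|,\lfloor1/\lambda_M\rfloor\}$ in (18). Since $\lambda_Mj\ge\frac12\min\{\xi,1\}$, the margin covers the excess once $K$ is large.

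**Case 3: $t\ne t'$ and $\min(t,t')\le3$.** The $u$-coordinates of all test points have norm at most $C\nu$. If the client is outside the cells, or if both rounds are at most 3, then both function values are at most $C\nu^2$ in absolute value. For small $\nu$ the excess is below $h/512$.

It remains to treat a wheel client with $M=\max(t,t')\ge4$. The $(z,v)$-part of its test point has norm at most $CR_M$, and $q_3\le2\gamma_4/h\le2\gamma_M/h$. Hence the excess is at most $C(\gamma_MR_M+\nu^2)$. There are two possibilities.

- If $M-4\ge1/\lambda_M$, then (18) with $j=\lfloor1/\lambda_M\rfloor$ covers the first term for large $K$. The separate contribution $h/512$ covers the second for small $\nu$.
- If $M-4<1/\lambda_M$, then (12) gives $\gamma_MR_M\le e^4\gamma_4R_4\le e^4\nu^2$. The contribution $h/512$ covers both terms for small $\nu$.

The constants $C$ do not depend on $K$ or $\nu$. We can therefore fix $K$, and then $\nu$, as functions of $(h,w,\kappa)$ so that (5) holds in every case.

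### F.6. No Rule Can Track the Product

The designated slopes of the training run do not involve $b_1$ or $b_2$. The four instances therefore have the same history, which is item 1.

Let $\mathbf e$ be the unit vector of the coordinate $v$. The matrices $\tilde W^t$ are doubly stochastic, and only wheel clients have a nonzero $v$-gradient. Hence

$$\langle\mathbf e,\bar\theta^{\rm r}\rangle=b_1b_2H,\qquad H=\frac{N\mu}{n-1}\sum_{t=4}^{T-1}\gamma_t\ge\frac{\mu c'}2\min\Big\{T,\frac{\Phi^{(1-\kappa)T}}n\Big\},$$

where the inequality is (13).

Fix a communication-free rule and a value of its seed. No output depends on both signs, so $\langle\mathbf e,\bar\theta^{\rm u}\rangle=Y_1(b_1)+Y_2(b_2)$ for some functions $Y_1,Y_2$. It follows that

$$\sum_{b_1,b_2\in\{\pm1\}}b_1b_2\,\langle\mathbf e,\bar\theta^{\rm u}-\bar\theta^{\rm r}\rangle=-4H.$$

For every seed, at least one of the four errors is thus at least $H$ in absolute value. On some instance this happens with probability at least $1/4$, which is item 3. ∎

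## G. Proof of Corollary 4.7

Let $U$ be the upper bound in Theorem 4.5, and let $H_0$ be the error level in item 3 of Theorem 4.6. Then $H_0/4\le\mathcal E\le U$.

Two Gaussians with covariance $\sigma^2I$ and means at distance at most $U$ are $(\epsilon,\beta)$-indistinguishable if $\epsilon\ge U^2/(2\sigma^2)+(U/\sigma)\sqrt{2\log(1/\beta)}$ (Bun & Steinke, 2016). Let each client add independent $\mathcal N(0,(n-1)\sigma^2I)$ noise to $\theta_i^{t_1}$. The average then has covariance $\sigma^2I$, so $\sigma^*=O(U)$ for fixed $\epsilon$ and $\beta$.

Conversely, suppose a rule is certified at noise level $\sigma$. Applying indistinguishability to the event in Theorem 4.6 gives

$$\frac14\le2e^\epsilon\exp\Big(-\frac{H_0^2}{2\sigma^2}\Big)+\frac18.$$

Hence $\sigma^*\ge H_0/\sqrt{2(\epsilon+\log16)}$.

Item 1 follows by substituting $t_1=\lceil\tau\log n\rceil$, because $\kappa$ can be taken arbitrarily small. For item 2, fix $\kappa$ with $(1-\kappa)\tau\log\Phi>1$. For large $n$, every $t_1\ge\tau\log n$ then satisfies $\Phi^{(1-\kappa)t_1}/n\ge t_1$. Thus $H_0=c\,\eta Gt_1$, while $U\le2\eta Gt_1$. ∎

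## H. Proof of Theorem 4.8

Stack the vectors of Appendix E into $\Delta^t$ and $g^t$, with matrices acting on the client index. Every $\tilde W^t$ has its spectrum in $[2w-1,1]$, and so does $Q=\mathbb E\tilde W^t$. The norm $\|\Delta\|_*^2=\langle\Delta,Q^{-1}\Delta\rangle$ therefore satisfies

$$\|\Delta\|\le\|\Delta\|_*\le\frac{\|\Delta\|}{\sqrt{2w-1}}.$$

Conditionally on the earlier matrices,

$$\mathbb E\|\Delta^t-\eta\tilde W^tg^t\|_*^2=\|\Delta^t\|_*^2-2\eta\langle\Delta^t,g^t\rangle+\eta^2\,\mathbb E\|\tilde W^tg^t\|_*^2.$$

By cocoercivity, $2\eta\langle\Delta^t,g^t\rangle\ge2\eta^2\|g^t\|^2/h$. The last expectation is at most $\|g^t\|^2$ for a fixed matrix, and at most $\|g^t\|^2/(2w-1)$ in general. Under either hypothesis of the theorem, the right-hand side is at most $\|\Delta^t\|_*^2$.

The last terms of (6), stacked, have Euclidean norm at most $2\eta G(1-w)\le\eta G$. Minkowski's inequality gives

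$$\big(\mathbb E\|\Delta^{t+1}\|_*^2\big)^{1/2}\le\big(\mathbb E\|\Delta^t\|_*^2\big)^{1/2}+\frac{\eta G}{\sqrt{2w-1}}.$$

Summing over $t$ and using $\|\bar\theta^{\rm u}-\bar\theta^{\rm r}\|\le\|\Delta^{t_1}\|/\sqrt{n-1}$ proves the theorem. ∎
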